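\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{How Often Must the High Level Replan?\\ An $n^{3/2}$ Law for Multi-Rate Control in Static, Locally Sensed Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-rate architecture, a high-level decision maker reads noisy observations of the environment and hands plans to faster layers that see only the plant. We determine, up to logarithmic factors, how often it must change the plan in the worst case. We assume that the environment is static and that the readings are finite-valued and conditionally independent. Each reading depends, through a known sensor model, on one of $n$ local views with at most $m$ values, so the environment may have $m^n$ states. We give an explicit algorithm that sits between the sensor and an arbitrary policy. In every environment, it reproduces the law of the policy's closed-loop trajectory within $\eps$ in total variation, and it keeps every finite-horizon guarantee that holds with probability one. With probability at least $1-\eps$, it changes the plan only $O(mn^{3/2}\eps^{-1}\log^4(mn/\eps))$ times. This bound does not depend on the plant, the task, the horizon or the sensor rate. The algorithm uses no prior, and its overhead per reading does not depend on $n$. Conversely, for small $\eps$ we construct tasks on which every $\eps$-optimal controller needs $\Omega(mn^{3/2}\eps^{-1}/\sqrt{\log(1/\eps)})$ replans in expectation.
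\end{abstract}

\section{Introduction}

Hierarchical controllers rest on a separation of rates. Feedback on the state of the plant is fast, while decisions based on perception are revised slowly. The slower these revisions are, the further ahead a trajectory planner can rely on what it has been told. Observations, however, arrive at the rate of the sensor, and an optimal policy may react to every one of them.

Rosolia, Singletary and Ames~\cite{source} joined a Mixed Observable Markov Decision Process (MOMDP), a Model Predictive Controller (MPC) and a barrier-function tracker in one architecture. Their aim was to maximize the probability of completing a task without violating constraints. Their high level is updated each time the robot reaches its goal cell, and it forecasts its next decision by assuming that the next observation carries no information. This leaves a basic question open. How often does the high level have to overrule its own forecast, if the architecture is to do as well as a controller that reacts to every reading?

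We answer this question for static environments made of many locally sensed parts, such as the uncertain regions in~\cite{source}. With $n$ binary regions there are $2^n$ environments. The worst-case number of replans is nevertheless of order $n^{3/2}/\eps$, up to logarithmic factors, where $\eps$ is the probability that we are willing to lose.

\subsection{Related Work}
Matni, Ames and Doyle~\cite{matni} call for a quantitative design theory of multi-rate architectures. Recent results bound the mismatch between layers for linear~\cite{stamouli25} and partially observed stochastic systems~\cite{stamouli26}, and transfer safety certificates between layers~\cite{ames26}. They concern the execution of plans, whereas we ask how often perception must alter a plan.

MOMDPs were introduced in~\cite{ong}, and models with a hidden parameter are studied in~\cite{lite}. Branching on observations is commonly reduced by forecasting the most likely observation~\cite{platt}, by open-loop macro-actions~\cite{he}, or by branching only at fixed intervals~\cite{moclqr}. Kong and Indelman~\cite{kong} give computable bounds that certify, on a given instance, when replanning can be skipped. Event-triggered sampling has been compared with periodic sampling for scalar stochastic systems~\cite{astrom}, and Nguyen~\cite{nguyen} obtains polylogarithmic-in-time revision counts for tracking a Bayes predictor. Closest in spirit are the block-adaptive policies of~\cite{bhalgat,fu}, which are nearly optimal with a bounded number of adaptations. The framework of~\cite{fu} requires independent items and an observed state that is monotone and takes boundedly many values. None of these works gives a horizon-free bound for reproducing an arbitrary policy under noisy sensing.

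Our construction borrows several ideas. Simulating one statistical experiment from another goes back to Blackwell~\cite{blackwell}. The replanning test is a Metropolis rule~\cite{metropolis}, and couplings that avoid switches are familiar from lazy online learning~\cite{kalai}. The determinant-doubling trigger comes from~\cite{abbasi}, and the conversion of discrete data into nearly Gaussian data is in the spirit of~\cite{mawu}.

\subsection{Contribution}
We make three contributions, all under the sensing model of Assumption~\ref{ass:local}.

First, we introduce a forecasting mechanism that turns any policy into a plan-based controller. The policy is fed synthetic readings that are fixed in advance, yet have almost the right law in every environment. Almost-sure safety guarantees are preserved exactly (Proposition~\ref{prop:safe}), and the probabilities of all specifications are preserved within $\eps$ (Theorem~\ref{th:tv}). The mechanism never forms a belief over the whole environment.

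Second, we show that with probability at least $1-\eps$ the mechanism replans $O(mn^{3/2}\eps^{-1}\log^4(mn/\eps))$ times (Theorem~\ref{th:count}). The sensors may be perfect, arbitrarily weak, or different at every step.

Third, we show that the exponents of $m$, $n$ and $\eps$ are all optimal in the worst case (Theorem~\ref{th:lower}). This holds even for a controller that knows the prior and the task and only has to preserve the probability of success.

Section~\ref{sec:prel} collects the tools and Section~\ref{sec:prob} states the problem. Section~\ref{sec:arch} presents the algorithm, Section~\ref{sec:guar} proves its guarantees, and Section~\ref{sec:lower} proves the lower bound.

\section{Preliminaries}\label{sec:prel}

\noindent\textbf{Notation:} We write $[m]=\{1,\dots,m\}$, $x_+=\max(x,0)$, and $e_y$ for the $y$-th unit vector. The Euclidean norm is $|\cdot|$. When a matrix $C\succ0$ is clear from context, $\langle a,b\rangle=a^\top C^{-1}b$ and $\|a\|^2=\langle a,a\rangle$. The standard normal density is $\varphi$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

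\vspace{2pt}
\noindent\textbf{Divergences:} We set $H^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2\le2$, which is convex in $Q$. We use the chain rule for the relative entropy $\mathrm{KL}$, the bound $\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)=\sum(P-Q)^2/Q$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ for the total variation distance.

\vspace{2pt}
\noindent\textbf{Concentration:} Let $I_t\in[0,1]$ be adapted, with conditional means $\bar I_t$. For $x>0$, each of the inequalities
\begin{equation}\label{eq:conc}
\textstyle\sum_t I_t\le2\sum_t\bar I_t+x,\qquad \sum_t\bar I_t\le2\sum_tI_t+2x
\end{equation}
holds with probability at least $1-e^{-x}$. Indeed, $\exp\sum(I_t-2\bar I_t)$ and $\exp\sum(\bar I_t/2-I_t)$ are supermartingales.

\vspace{2pt}
\noindent\textbf{Hypercontractivity:} Let $G\sim\cN(0,C)$, let $p$ be a probability vector, let $s(o)$ be finitely many vectors, and set
\[
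\textstyle F_r=\sum_op(o)\exp\big(r\langle s(o),G\rangle-r^2\|s(o)\|^2/2\big).
\]
For $\rho\ge1$, the Ornstein--Uhlenbeck operator with correlation $1/\rho$ maps $F_\rho$ to $F_1$. By Nelson's theorem~\cite{nelson} it is a contraction from $L^2$ to $L^{1+\rho^2}$. Hence
\begin{equation}\label{eq:nelson}
\big(\E|F_1-1|^{1+\rho^2}\big)^{2/(1+\rho^2)}\le \E\,e^{\rho^2\langle s(o),s(o')\rangle}-1,
\end{equation}
where $o,o'$ are independent with law $p$. The right side is the variance of $F_\rho$.

\section{Problem Formulation}\label{sec:prob}

\noindent\textbf{System Model:} The environment is an unknown element $z$ of a set $\mathcal Z$. At step $t\in\{0,\dots,N-1\}$ the trajectory so far is $\omega_t=(x_0,a_0,\dots,x_t)$. A reading $o_t$ is taken, an action $a_t$ is applied, and the next state is drawn from a kernel
\begin{equation}\label{eq:plant}
x_{t+1}\sim T(\cdot\,|\,\omega_t,a_t,z).
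\end{equation}
States and actions lie in standard Borel spaces, and all maps are measurable. The state is observed. We assume nothing else about $T$, and our algorithm does not use it. For example, \eqref{eq:plant} may be a sampled nonlinear system with disturbances. It may also be such a system in closed loop with an MPC and a tracker, with $a_t$ the goal cell.

\vspace{2pt}
\noindent\textbf{Environment Model:} There are $n\ge1$ \emph{views} $v_i:\mathcal Z\to[m]$, where $m\ge2$. Views may overlap, and no prior on $\mathcal Z$ is needed.

\begin{assumption}\label{ass:local}
The environment $z$ does not change. Readings lie in a finite set $\mathcal O$. Given $z$ and the whole past, $o_t$ has law $P_t(\cdot\,|\,v_{i_t}(z))$, where the index $i_t$ and the kernel $P_t$ are known functions of $\omega_t$.
\end{assumption}

Conditionally independent readings taken at the same instant are treated as consecutive steps with void actions. Since $(i_t,P_t)$ depends on the trajectory, active sensing is included.

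\vspace{2pt}
\noindent\textbf{Synthesis Objectives:} A \emph{policy} is a rule $a_t=\pi(\omega_t,o_0,\dots,o_t)$. Randomized policies are covered by conditioning on their random seed. A \emph{plan} is a rule that computes $a_t$ from $\omega_t$ alone. It can thus be executed by layers that do not read the environment sensor. If the plant is deterministic and does not depend on $z$, a plan is an open-loop trajectory.

A \emph{plan-based controller} starts with a plan. After each reading it may \emph{replan}, that is, replace the plan, using all past data and private randomness. The action is always given by the plan in force. We write $R$ for the number of replans.

A \emph{task} is an event defined by $(z,\omega_N)$, such as the satisfaction of a temporal logic formula. Given $\pi$ and $\eps\in(0,1)$, we seek a plan-based controller with small $R$ that is as safe as $\pi$ and matches its probability of success within $\eps$.

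\vspace{2pt}
\noindent\textbf{Navigation Example:} In the missions of~\cite{source}, each uncertain region is traversable or not, and each goal region contains a sample or not. The accuracy of a reading about a region depends on the robot's distance from it. With conditionally independent readings, Assumption~\ref{ass:local} holds with one view per region and $m=2$. A reading that depends jointly on $k$ regions, as with occlusion, uses a view with $2^k$ values.

\vspace{2pt}
\noindent\textbf{Strategy Overview:} We feed $\pi$ a \emph{released} reading $\tilde o_t$ in place of $o_t$. A released reading must be correlated with $z$ although it is fixed in advance, so some information must be held in reserve. For each view we keep two Gaussian vectors. The \emph{lead} $\eta$ is spent to generate released readings, and the \emph{lag} $\zeta$ absorbs the real ones. Exchanging the two at suitable random times keeps their joint law correct, and each exchange is a replan. Its probability is quadratic in the strength of the reading, which removes the dependence on the horizon.

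A larger reserve makes exchanges rarer. We enlarge it by diverting a fraction $\gamma$ of the real readings. This gives about $m/\gamma$ replans per view. It also distorts each view by about $\gamma^2$ in relative entropy, and so the whole run by about $\gamma\sqrt n$ in total variation. Taking $\gamma\approx\eps/\sqrt n$ gives the exponent $3/2$.

\section{Multi-Rate Architecture}\label{sec:arch}
Throughout, we use the parameters
\begin{equation}\label{eq:par}
\Lambda=\log\frac{10mn}{\eps},\quad \gamma=\frac{\eps}{100\Lambda\sqrt n},\quad \rho^2=2\log\frac1\gamma .
\end{equation}
Thus $\Lambda>2$, $\gamma<1/100$ and $9<\rho^2=O(\Lambda)$. Each view has its own copy of the variables below. A step changes only those of view $i_t$, and we drop the indices $i_t$ and $t$ when we can.

\subsection{Classifying Readings}
\noindent\textbf{Active Values:} Let $L(y)$ be the product of $P_t(\tilde o_t|y)$ over the past steps that read this view. Let $S(y,y')$ be the sum of $H^2(P_t(\cdot|y),P_t(\cdot|y'))$ over the same steps. The \emph{possible} values are $\cP=\{y:L(y)>0\}$.

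The \emph{active} set $\cA$ starts as $[m]$. After each step, as long as two active values have $S(y,y')\ge2\Lambda$, we remove the one with the smaller $L$. The order of the pairs and the treatment of ties are fixed. The set $\cA$ is never empty.

\vspace{2pt}
\noindent\textbf{Weak and Routine Readings:} For the current sensor $P$, set
\[
Q=\frac1{|\cA|}\sum_{y\in\cA}P(\cdot|y),\qquad X_y(o)=\frac{P(o|y)}{Q(o)}.
\]
The set $\cW$ of \emph{weak} readings consists of the $o$ with $Q(o)>0$ and
\begin{align}
|X_y(o)-1|&\le\sqrt\gamma &&\text{for all }y\in\cA,\label{eq:weak1}\\
P(o|y)&>0&&\text{for all }y\in\cP.\label{eq:weak2}
\end{align}
Let $q=Q(\cdot|\cW)$ and $g_y=P(\cW|y)/Q(\cW)$. For $o\in\cW$, define $\lambda(o)\in\mathbb R^m$ by $\lambda_y(o)=\log(X_y(o)/g_y)$ if $y\in\cA$, and $\lambda_y(o)=0$ otherwise. For active $y$, a reading conditioned on being weak has law $q(o)e^{\lambda_y(o)}$.

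The view also stores a matrix $C\succ0$, which defines $\|\cdot\|$. The \emph{routine} readings are
\[
\cW_0=\{o\in\cW:\|\lambda(o)\|\le1/(2\rho)\}.
\]
Let $q_0=Q(\cdot|\cW_0)$ and $s(o)=\lambda(o)-\E_{q_0}\lambda$. Then $\|s(o)\|\le1/\rho$ on $\cW_0$. Quantities attached to an empty set are never used.

\subsection{Forecasting from the Reserve}
Initially $C=\gamma^2I$, and $\eta,\zeta$ are drawn independently from $\cN(0,C)$. Define
\[
w(o,x)=q_0(o)e^{\langle s(o),x\rangle-\|s(o)\|^2/2},\quad \Psi(x)=\sum_{o\in\cW_0}w(o,x).
\]
A routine reading $o$ is processed by two operations.

\vspace{2pt}
\noindent\textbf{Absorb:} Set $\zeta\leftarrow\zeta+s(o)$. Then exchange $\eta$ and $\zeta$ with probability
\begin{equation}\label{eq:exch}
r=\big(1-\Psi(\eta)/\Psi(\zeta)\big)_+ .
\end{equation}

\noindent\textbf{Emit:} Draw $\tilde o\in\cW_0$ with probability $w(\tilde o,\eta)/\Psi(\eta)$, and set $\eta\leftarrow\eta-s(\tilde o)$.

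\subsection{Growing the Reserve}
The view stores a bank $(Y,D)\in\mathbb R^m\times\mathbb R^{m\times m}$, initially zero. Let $c(\xi)$ be $\xi/\rho$ clipped to $[-1,1]$.

\vspace{2pt}
\noindent\textbf{Deposit:} Given a weak reading $o$, toss a fair coin. On heads, set $o'=o$ and draw $\xi$ with density $\varphi(1+c)$. On tails, draw $o'\sim q$ and draw $\xi$ with density $\varphi(1-c)$. Then set
\[
u=\lambda(o')/(2\rho),\qquad Y\leftarrow Y+\xi u,\qquad D\leftarrow D+uu^\top .
\]
To sample from $\varphi(1\pm c)$, draw a standard normal $\xi$ and flip its sign with probability $(1\mp c(\xi))/2$.

\vspace{2pt}
\noindent\textbf{Merge:} Draw $G\sim\cN(0,D/4)$. Add $Y/2+G$ to $\eta$, add $Y/2-G$ to $\zeta$, and add $D/2$ to $C$. Reset the bank to zero.

\subsection{Control Architecture}
Algorithm~\ref{alg} combines these operations. The draws marked $\dagger$ use a \emph{seed}, which is a list of independent random numbers, fresh for each step and drawn before the run. All other draws are independent of the seed.

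\begin{algorithm}[t]
compute $\cW,\cW_0,\lambda,s$ for view $i_t$ and read $o_t$\;
draw$^\dagger$ a flag $F_t\in\{0,1\}$ with $\Prob(F_t=1)=\gamma$\;
\uIf{$F_t=0$ and $o_t\in\cW_0$}{
 Absorb $o_t$, and \textbf{replan} if an exchange occurs\;
 Emit$^\dagger$ $\tilde o_t$\;}
\uElseIf{$F_t=1$ and $o_t\in\cW$}{
 draw$^\dagger$ $\tilde o_t\sim q$, and Deposit $o_t$\;
 \lIf{$\det(C+D/2)\ge2\det C$}{Merge and \textbf{replan}}}
\Else{set $\tilde o_t=o_t$ and \textbf{replan} (a \emph{pass})\;}
update $L,S,\cA,\cP$ with $\tilde o_t$\;
apply $a_t=\pi(\omega_t,\tilde o_0,\dots,\tilde o_t)$\;
\caption{Multi-Rate Execution of $\pi$ (step $t$)}\label{alg}
\end{algorithm}

The plan issued at the start, or in a step marked \textbf{replan}, consists of the seed, the released readings up to that point, and the updated $\eta$ and $C$ of each view. It runs $\pi$ on a forecast of the later readings. If $F_t=0$ it applies Emit, and if $F_t=1$ it draws $\tilde o_t\sim q$. It then updates $L,S,\cA,\cP$. If the set to be sampled is empty the forecast is arbitrary, because a pass is then certain.

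Apart from evaluating $\pi$ and the sensor model, one step takes $O(m^2|\mathcal O|+m^3)$ real operations and scalar random draws.

\section{Safety and Performance Guarantees}\label{sec:guar}
In this section Assumption~\ref{ass:local} holds, and $z$ and $\pi$ are fixed. The \emph{true value} of view $i$ is $v_i(z)$. The \emph{record} of a run is $(\omega_N,\tilde o_0,\dots,\tilde o_{N-1})$. We write $\Prob^{\rm alg}$ for its law under Algorithm~\ref{alg}, and $\Prob^\pi$ for its law when $\pi$ is run directly, with $\tilde o_t=o_t$.

\begin{proposition}\label{prop:safe}
Algorithm~\ref{alg} is a plan-based controller that replans only at the marked steps. Every event of probability one under $\Prob^\pi$ has probability one under $\Prob^{\rm alg}$.
\end{proposition}
\begin{proof}
In an unmarked step, $C$ is unchanged, and $\tilde o_t$ and the new $\eta$ are exactly those that the plan computes. This proves the first claim.

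By induction, the true value $y$ of each view stays in $\cP$ almost surely. Indeed, a released reading is either real or weak, and in both cases $P_t(\tilde o_t|y)>0$, the second by~\eqref{eq:weak2}. So the conditional law of $\tilde o_t$ given the record so far is absolutely continuous with respect to $P_t(\cdot|y)$. Actions and states follow the same kernels under both laws. Hence $\Prob^{\rm alg}\ll\Prob^\pi$.
\end{proof}

In particular, if $\pi$ almost surely respects state and input constraints, or almost surely avoids the hidden obstacles, then so does Algorithm~\ref{alg}.

Next we bound the information available about active values. For $y\in\cA$, let $h_y=H^2(P(\cdot|y),Q)$, and let $h=\sum_{y\in\cA}h_y$. Let $\tau$ be the first step at whose start some true value is inactive, with $\tau=\infty$ if there is none. It is a stopping time of the record.

\begin{proposition}\label{prop:budget}
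Fix a view and a value $y$. On every record, the sum of $h_y$ over the steps that read this view while $y$ is active is at most $3\Lambda^2$. Consequently $\sum_th\le3mn\Lambda^2$. Moreover, $\Prob^\pi(\tau<\infty)\le\eps/10$.
\end{proposition}
\begin{proof}
By convexity,
\[
h_y\le\frac1{|\cA|}\sum_{y'\in\cA}H^2(P(\cdot|y),P(\cdot|y')).
\]
While $y$ and $y'$ are both active, their $H^2$ terms sum to at most $2\Lambda+2$. List the values with the survivors first and the others in reverse order of removal. The $j$-th value is active only while $|\cA|\ge j$. The sum of $h_y$ is therefore at most $(2\Lambda+2)(1+\log m)\le3\Lambda^2$.

Now let $y$ be the true value and $y'\ne y$. Under $\Prob^\pi$, the process $\sqrt{L(y')/L(y)}\,e^{S(y,y')/2}$ is a nonnegative supermartingale starting at one, because $\sum_o\sqrt{P(o|y)P(o|y')}=1-H^2/2$. If $y$ is removed in favor of $y'$, this process has reached $e^\Lambda$. That has probability at most $e^{-\Lambda}$. A union bound gives $mne^{-\Lambda}=\eps/10$.
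\end{proof}

We record some elementary estimates for active $y$. On $\cW$, both $X_y$ and $g_y$ are within $\sqrt\gamma\le0.1$ of one. If $\mathcal V\subseteq\cW$ and $g$ is the $Q$-mean of $X_y$ on $\mathcal V$, then
\begin{equation}\label{eq:var}
\sum_{\mathcal V}Q\,(X_y-g)^2\le\sum_{\mathcal V}Q\,(X_y-1)^2\le4.2\,h_y,
\end{equation}
since $(1+\sqrt{1.1})^2\le4.2$. As $|\lambda_y|\le|X_y-g_y|/0.9$, we also get
\begin{equation}\label{eq:lam}
\lambda_y(o)^2\le5\gamma,\qquad\sum_{o\in\cW}Q(o)\lambda_y(o)^2\le6h_y .
\end{equation}
We measure the strength of the sensor relative to the reserve by
\[
\ell(o)=\min\big(1,4\rho^2\|\lambda(o)\|^2\big),\qquad\kappa=\sum_{o\in\cW}Q(o)\ell(o).
\]

The next proposition is the core of the argument. It shows that Absorb and Emit are exact for all active values at once, and that exchanges are rare.

\begin{proposition}\label{prop:swap}
Let $y\in\cA$, and let $p$ be $P(\cdot|y)$ conditioned on $\cW_0$. Suppose that $o,\eta,\zeta$ are independent, with $o\sim p$ and $\eta,\zeta\sim\cN(Ce_y,C)$. After Absorb and Emit, $(\tilde o,\eta,\zeta)$ has this same joint law. Furthermore, there is a nonrandom $\alpha\ge0$ such that $r$ in~\eqref{eq:exch} satisfies
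\begin{equation}\label{eq:rare}
\E(r-2e\alpha)_+\le2\gamma^2\alpha,\qquad P(\cW_0|y)\,\alpha\le3h_y+\kappa .
\end{equation}
\end{proposition}
\begin{proof}
Let $f$ be the density of $\cN(Ce_y,C)$. The vector $\zeta'=\zeta+s(o)$ has density $\sum_op(o)f(x-s(o))$, which we write as $f(x)\Psi_y(x)$. We have $p(o)\propto q_0(o)e^{s_y(o)}$ and $\langle s,Ce_y\rangle=s_y$. Therefore
\begin{equation}\label{eq:key}
\begin{aligned}
p(o)\frac{f(x-s(o))}{f(x)}&=p(o)e^{\langle s(o),x-Ce_y\rangle-\|s(o)\|^2/2}\\
&=k_y\,w(o,x)
\end{aligned}
\end{equation}
for a constant $k_y>0$. So $\Psi_y=k_y\Psi$, and $\Psi$ may be replaced by $\Psi_y$ in~\eqref{eq:exch}.

The pair $(\eta,\zeta')$ has density $f(a)f(b)\Psi_y(b)$ at $(a,b)$. After the random exchange, its density is $f(a)f(b)$ times
\[
\min\big(\Psi_y(a),\Psi_y(b)\big)+\big(\Psi_y(a)-\Psi_y(b)\big)_+=\Psi_y(a).
\]
The lag now has density $f$, and the lead is an independent copy of $\zeta'$. By~\eqref{eq:key}, Emit samples from the conditional law of $o$ given $\zeta'$. It thus splits the lead into a copy of $(o,\zeta)$, which proves the first claim.

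Set $\alpha=\rho\|\E_ps\|+\rho^2\E_p\|s\|^2$. By~\eqref{eq:key}, $\Psi_y(\eta)$ is the variable $F_1$ of~\eqref{eq:nelson}. Since $\rho^2|\langle s,s'\rangle|\le1$ and $e^x\le1+x+x^2$ on $[-1,1]$, the right side of~\eqref{eq:nelson} is at most $\alpha^2$. Thus $\Delta=|\Psi_y(\eta)-1|$ satisfies
\[
\E[\Delta;\Delta>e\alpha]\le e^{-\rho^2}\alpha=\gamma^2\alpha .
\]
We have $r\le r_1+r_2$, where $r_1=(1-\Psi_y(\eta))_+$ and $r_2=(1-1/\Psi_y(\zeta'))_+$. Clearly $\E[r_1;r_1>e\alpha]\le\gamma^2\alpha$. The same bound holds for $r_2$, because $\zeta'$ has density $f\Psi_y$ and
\[
(1-1/\Psi_y)_+\le\Psi_y\,(1-1/\Psi_y)_+=(\Psi_y-1)_+ .
\]
This gives the first part of~\eqref{eq:rare}.

Since $\E_{q_0}s=0$, we have $\E_ps=\E_{q_0}[(p/q_0-1)s]$. Hence
\[
\rho\|\E_ps\|\le\tfrac12\chi^2(p\|q_0)+\tfrac12\rho^2\E_{q_0}\|s\|^2 .
\]
By~\eqref{eq:var}, $P(\cW_0|y)\chi^2(p\|q_0)\le5h_y$. Both $P(\cW_0|y)\E_{q_0}\|s\|^2$ and $P(\cW_0|y)\E_p\|s\|^2$ are at most
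\[
1.1\sum_{\cW_0}Q\|s\|^2\le1.1\sum_{\cW_0}Q\|\lambda\|^2\le\frac{1.1\kappa}{4\rho^2}.
\]
The second part of~\eqref{eq:rare} follows.
\end{proof}

We now show that a deposit produces almost Gaussian information.

\begin{proposition}\label{prop:dep}
Let the true value $y$ be active. Given the past, the step makes a deposit with outcome $o'\in\cW$ with probability between $0.9\gamma Q(o')$ and $1.1\gamma Q(o')$. Given this outcome, the law $\nu$ of $\xi$ satisfies
\[
\mathrm{KL}\big(\cN(u_y,1)\,\|\,\nu\big)\le4\gamma\lambda_y(o')^2 .
\]
\end{proposition}
\begin{proof}
Write $l=\lambda_y(o')$. The joint density of a deposit with $(o',\xi)$ is
\begin{multline*}
\gamma g_yQ(o')\varphi(\xi)\,\frac{e^l(1+c(\xi))+1-c(\xi)}2\\
=\gamma Q(o')\frac{X_y(o')+g_y}2\;\varphi(\xi)\Big(1+c(\xi)\tanh\frac l2\Big).
\end{multline*}
This proves the first claim and identifies $\nu$. Relative to $\varphi$, the density of $\nu$ is at least $1/2$. The density of $\cN(u_y,1)$ exceeds it by
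\[
\big(e^{u_y\xi-u_y^2/2}-1-u_y\xi\big)+\frac l2\Big(\frac\xi\rho-c\Big)+\Big(\frac l2-\tanh\frac l2\Big)c .
\]
The squared $L^2(\varphi)$ norms of these terms are at most $u_y^4$, $\gamma l^2/4$ and $l^6/576$. For the second we used $\E(|\xi|-\rho)_+^2\le e^{-\rho^2/2}=\gamma$. As $l^2\le5\gamma$, the $\chi^2$ divergence is at most $6(\frac5{16}+\frac14+\frac1{100})\gamma l^2\le4\gamma l^2$.
\end{proof}

For the analysis we introduce a \emph{reference process}. It is Algorithm~\ref{alg} with two changes, in which $y$ is the true value of the view concerned:
\begin{itemize}
\item the initial $\eta$ and $\zeta$ are drawn from $\cN(\gamma^2e_y,\gamma^2I)$;
\item in a deposit, $\xi$ is drawn from $\cN(u_y,1)$ given $o'$.
\end{itemize}
The real reading and the coin of a deposit are never used again, so we omit them from the history of both processes. We stop both processes at the start of step $\tau$. Let $\cG_t$ be generated by $\omega_t$ and by the released readings, flags and outcomes $o'$ of the earlier steps. The matrices $C$ and $D$ are $\cG_t$-measurable. The reserves and the exchange times are not included in $\cG_t$.

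\begin{proposition}\label{prop:inv}
In the reference process, given $\cG_t$ and $t<\tau$, the vectors $\eta,\zeta,Y$ of all views are independent. For a view with true value $y$,
\[
\eta,\zeta\sim\cN(Ce_y,C),\qquad Y\sim\cN(De_y,D).
\]
The conditional probability that $\tilde o_t=o$ is $P(o|y)$ for $o\notin\cW$, and $(1-\gamma)P(o|y)+\gamma g_yQ(o)$ for $o\in\cW$.
\end{proposition}
\begin{proof}
We use induction on $t$. The claim on the reserves holds initially. Given $\cG_t$, the pair $(F_t,o_t)$ is independent of the reserves. The branch taken by the algorithm can be read from $(F_t,\tilde o_t)$, so we may condition on it.

\emph{Case 1: Absorb and Emit.} By Proposition~\ref{prop:swap}, the law of the reserves is preserved. The reading $\tilde o_t$ is independent of them and has the law of $o_t$ given $o_t\in\cW_0$.

\emph{Case 2: Deposit.} Both $\tilde o_t\sim q$ and $o'$ are independent of the reserves. Given $o'$, the increment $\xi u$ has law $\cN(uu^\top e_y,uu^\top)$, as required. Whether a merge follows is determined by $\cG_t$ and $o'$. If it does, $Y/2+G$ and $Y/2-G$ are independent with law $\cN(De_y/2,D/2)$.

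\emph{Case 3: Pass.} The reserves are unchanged and $\tilde o_t=o_t$.

Finally, the action and the next state depend only on $z$ and the record. This closes the induction. Adding the three cases gives the law of $\tilde o_t$.
\end{proof}

\begin{theorem}\label{th:tv}
Let Assumption~\ref{ass:local} hold. For every plant, horizon, policy $\pi$, environment $z$ and $\eps\in(0,1)$,
\[
\mathrm{TV}(\Prob^{\rm alg},\Prob^\pi)\le\eps/5 .
\]
\end{theorem}
\begin{proof}
First we compare the stopped reference process with the stopped algorithm, including all their internal variables. The initial reserves contribute $n\gamma^2$ to the relative entropy. By Proposition~\ref{prop:dep} and~\eqref{eq:lam}, a step contributes at most $1.1\gamma\cdot4\gamma\cdot6h_y\le27\gamma^2h_y$, where $y$ is the true value. By Proposition~\ref{prop:budget}, the total is at most $82n\gamma^2\Lambda^2=82\eps^2/10^4$. Pinsker's inequality gives
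\begin{equation}\label{eq:tv1}
\mathrm{TV}(\text{reference},\text{algorithm})\le0.07\eps
\end{equation}
for the stopped processes.

Next we compare the stopped record of the reference process with that of $\pi$. The law of $\tilde o_t$ in Proposition~\ref{prop:inv} depends only on the record. By~\eqref{eq:var}, its $\chi^2$ divergence from $P(\cdot|y)$ is
\[
\gamma^2\sum_{\cW}Q\,(X_y-g_y)^2/X_y\le5\gamma^2h_y .
\]
The total relative entropy is at most $15\eps^2/10^4$, so the distance is at most $0.03\eps$.

The stopped records under $\Prob^{\rm alg}$ and $\Prob^\pi$ are therefore within $\eps/10$. On $\{\tau=\infty\}$ the stopped record is the whole record. For any event $E$, Proposition~\ref{prop:budget} now gives
\[
\Prob^\pi(E)\le\Prob^\pi(E,\tau=\infty)+\eps/10\le\Prob^{\rm alg}(E)+\eps/5 .\qedhere
\]
\end{proof}

It remains to count the replans.

\begin{theorem}\label{th:count}
Let Assumption~\ref{ass:local} hold. There is an absolute constant $c_1$ such that, for every plant, horizon, policy, environment and $\eps\in(0,1)$, Algorithm~\ref{alg} satisfies
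\begin{equation}\label{eq:K}
R\le K:=c_1\frac{mn^{3/2}}{\eps}\log^4\frac{10mn}{\eps}
\end{equation}
with probability at least $1-\eps/2$.
\end{theorem}
\begin{proof}
We work in the reference process, and all sums run over $t<\tau$. Set $B=mn\Lambda^3/\gamma$, which is a constant multiple of $K$.

\emph{Step 1: Growth of the reserve.} For each view let $M=C+D/2$. A merge leaves $M$ unchanged, and a deposit adds $uu^\top/2$. Let $\Xi$ be the sum over the views of the final value of $\log\det(M/\gamma^2)$. Let $U$ be the sum of $|u|^2$ over all deposits. Propositions~\ref{prop:budget} and~\ref{prop:dep} and~\eqref{eq:lam} give $\E U\le3\gamma mn\Lambda^2$. By concavity of the logarithm,
\[
\Xi\le mn\log\big(1+U/(mn\gamma^2)\big).
\]
Jensen's inequality gives $\E\Xi=O(mn\Lambda)$. Markov's inequality gives $\Xi=O(mn\Lambda)$ outside an event of probability $e^{-\Lambda}$. Each merge at least doubles some $\det C$, so there are at most $\Xi/\log2$ merges.

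\emph{Step 2: Total strength of the readings.} At the start of a step, $M\succeq C$ and $\det M<2\det C$. Hence $M\preceq2C$. A deposit with outcome $o'$ therefore increases $\log\det M$ by at least
\[
\log\Big(1+\frac{\|u\|^2}4\Big)\ge\log\Big(1+\frac{\ell(o')}{64\rho^4}\Big)\ge\frac{\ell(o')}{65\rho^4}.
\]
Let $I_t=\ell(o')$ at a deposit and $I_t=0$ otherwise. Then $\sum_tI_t\le65\rho^4\Xi$. By Proposition~\ref{prop:dep}, the conditional mean of $I_t$ is at least $0.9\gamma\kappa$. So $\E\sum_t\kappa=O(B)$. By~\eqref{eq:conc}, also $\sum_t\kappa=O(B)$ outside a further event of probability $e^{-\Lambda}$.

\emph{Step 3: Passes.} A pass requires $o_t\notin\cW_0$. If $o_t$ violates~\eqref{eq:weak2}, it removes a value from $\cP$. This happens at most $mn$ times.

If $o_t$ violates~\eqref{eq:weak1} for $y'$, then $(\sqrt{X_{y'}}-1)^2\ge\gamma/5$. Such readings have $Q$-probability at most $5h/\gamma$. Since $X_y\le2+2(\sqrt{X_y}-1)^2$, their probability under the true value is at most $11h/\gamma$.

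Finally, $\ell=1$ on $\cW\setminus\cW_0$, so this set has probability at most $1.1\kappa$.

\emph{Step 4: Exchanges.} Let $\mathcal F_t\supseteq\cG_t$ be the full history at the start of step $t$. It includes the reserves, but not the unused part of the seed. Let $\delta_t$ be the $\mathcal F_t$-conditional mean of $(r-2e\alpha)_+$, counted as zero if Absorb is not called. Given $\mathcal F_t$, an exchange has probability at most $2e(3h+\kappa)+\delta_t$. By Propositions~\ref{prop:swap} and~\ref{prop:inv},
\[
\E[\delta_t|\cG_t]\le2\gamma^2(3h+\kappa).
\]
Thus $\E\sum_t\delta_t=O(\gamma^2B)$, and $\sum_t\delta_t=O(B)$ outside an event of probability $\gamma^2$.

\emph{Step 5: Conclusion.} Set aside the merges and the violations of~\eqref{eq:weak2}, which we have already counted. Outside the events excluded so far, the $\mathcal F_t$-conditional probabilities of the other replans sum to at most
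\[
\sum_t\Big(\frac{11h}\gamma+1.1\kappa+2e(3h+\kappa)+\delta_t\Big)=O(B).
\]
By~\eqref{eq:conc}, their number is $O(B)$ outside one more event of probability $e^{-\Lambda}$. The excluded events have total probability at most $3e^{-\Lambda}+\gamma^2\le\eps/5$.

Passing to the algorithm adds $0.07\eps$ by~\eqref{eq:tv1}. The comparison of stopped records in Theorem~\ref{th:tv}, together with Proposition~\ref{prop:budget}, gives $\Prob^{\rm alg}(\tau<\infty)\le\eps/5$. The sum of these three terms is less than $\eps/2$.
\end{proof}

\begin{corollary}\label{cor}
Let Assumption~\ref{ass:local} hold. For every policy $\pi$ there is a plan-based controller that never replans more than $K$ times and whose probability of success is within $\eps$ of that of $\pi$, for every task and every environment. In particular, it is $\eps$-optimal for any prior and task for which $\pi$ is optimal.
\end{corollary}
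\begin{proof}
Run Algorithm~\ref{alg}, and keep the last plan once $\lfloor K\rfloor$ replans have been used. By Theorem~\ref{th:count}, this alters the run with probability at most $\eps/2$. Now apply Theorem~\ref{th:tv}.
\end{proof}

\begin{remark}
Proposition~\ref{prop:safe} applies to the algorithm without the cap of Corollary~\ref{cor}. The algorithm does not use $N$, so Theorems~\ref{th:tv} and~\ref{th:count} extend to infinite runs by letting $N\to\infty$.
\end{remark}

\section{Results on Tightness}\label{sec:lower}
We now show that~\eqref{eq:K} can be improved only by logarithmic factors. The example is a search mission. In each of $n$ zones a sample lies at one of $m$ sites. The robot passes the sites in a fixed order and chooses how much effort to spend while weak readings come in.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_2>0$ with the following property. For all $n\ge1$, $m\ge2$ and $0<\eps\le10^{-7}$, there is a finite-horizon task satisfying Assumption~\ref{ass:local}, with binary readings and the uniform prior on $[m]^n$, on which every plan-based controller whose success probability is within $\eps$ of the optimum over all policies has
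\[
\E R\ge c_2\frac{mn^{3/2}}{\eps\sqrt{\log(1/\eps)}} .
\]
\end{theorem}
\begin{proof}
Let $v_i(z)=z_i$. The plant is $x_{t+1}=x_t+a_t$ with $a_t\in[0,2]$. Set
\[
p=2+\log\frac1\eps,\quad k=\Big\lfloor\frac{\sqrt n}{5\cdot10^5\eps\sqrt p}\Big\rfloor\ge1,\quad\delta^2=\frac1{20k}.
\]
The zones are visited in turn, and the robot spends $k$ steps at each site. At site $j$ of zone $i$, the reading $o\in\{\pm1\}$ has probability $(1+o\,\delta\,\mathbf 1\{z_i=j\})/2$.

\emph{Step 1: One zone.} Let $j_t$ be the site at step $t$. The score of zone $i$ is the following sum over its $mk$ steps:
\[
J_i=\frac1{mk}\sum_t\Big(m\,\mathbf 1\{z_i=j_t\}\,a_t-\frac{a_t^2}2\Big)\in[-2,2].
\]
Let $\mu_t$ be $m$ times the posterior probability of $z_i=j_t$ after reading $o_t$. The $t$-th term has mean $\E[\mu_ta_t-a_t^2/2]$. It is maximized by $a_t^*=\min(\mu_t,2)$. Let $J^*$ be the resulting expected score. For any controller,
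\begin{equation}\label{eq:quad}
J^*-\E J_i\ge\frac1{2mk}\sum_t\E(a_t-a_t^*)^2 .
\end{equation}

Fix $t$, and let $\mu$ be $m$ times the posterior probability of $z_i=j_t$ \emph{before} reading $o_t$. Let $\Prob_j$ be the law of the earlier readings of the zone when $z_i=j$. By convexity of $\chi^2$,
\[
\E(\mu-1)^2\le\max_j\chi^2(\Prob_{j_t}\|\Prob_j)\le(1-\delta^2)^{-2k}-1\le\tfrac19 .
\]
So $\mu\in[\frac12,\frac32]$ with probability at least $5/9$. On this event the two possible values of $\mu_t$ are $\mu^\pm=\mu(1\pm\delta)/(1\pm\delta\mu/m)$. Both are below $2$, each has conditional probability at least $1/3$, and
\[
\mu^+-\mu^-\ge2\delta\mu(1-\mu/m)\ge3\delta/4 .
\]
The plan in force before the reading prescribes a single action. With probability at least $1/6$, that action is at distance at least $3\delta/8$ from $a_t^*$. The controller must then replan or incur this error. If $R_i$ counts the replans in zone $i$, then~\eqref{eq:quad} yields
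\begin{equation}\label{eq:zone}
J^*-\E J_i\ge\theta\Big(\frac{mk}6-\E R_i\Big),\qquad\theta=\frac9{2560\,mk^2}.
\end{equation}
The zones are independent. So~\eqref{eq:zone} also holds conditionally on the controller's randomness and on everything about the earlier zones.

\emph{Step 2: The task.} Let $\sigma=1/(8\sqrt{np})$ and
\[
\Pi=\prod_{i=1}^n\big(1+\sigma(J_i-J^*)\big).
\]
Each factor is at least $1/2$. After the last action, an independent uniform number in $[0,1]$ is appended to the state. The task succeeds if this number is at most $V=\min(1,\Pi/8)$.

Under the policy $a^*$ the factors are independent with mean one. Hoeffding's lemma gives $\E\Pi^p\le e^{8p^2\sigma^2n}=e^{p/8}$. Hence $\E(\Pi-8)_+\le8^{1-p}e^{p/8}\le\eps$. The optimal success probability is therefore at least $(1-\eps)/8$.

\emph{Step 3: Plan-based controllers.} Let $\beta=4\sigma\theta$. Since $R_i\le mk$, we have $\beta R_i\le1$, so $e^{-\beta R_i}\le1-\beta R_i/2$. Conditionally on the earlier zones, \eqref{eq:zone} gives
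\begin{multline*}
\E\big[(1+\sigma(J_i-J^*))e^{-\beta R_i}\big]\\
\le1+\sigma(\E J_i-J^*)-\frac\beta4\E R_i\le1-\frac{\sigma\theta mk}6 .
\end{multline*}
Thus $\E[\Pi e^{-\beta R}]\le e^{-x}$, where
\[
x=\frac{n\sigma\theta mk}6=\frac{3\sqrt n}{40960\,k\sqrt p}\in[36\eps,74\eps].
\]
Since $V\le1$, we have $V\le\Pi e^{-\beta R}/8+\beta R$. Suppose that $\E R\le nmk/1000$. Then $\beta\,\E R\le0.024x$, and
\[
\E V\le\frac18-\frac x{16}+0.024x\le\frac18-1.3\eps<\frac{1-\eps}8-\eps .
\]
So every $\eps$-optimal controller has $\E R>nmk/1000$. The definition of $k$ gives the claim.
\end{proof}

\begin{remark}[The role of noise]
If every reading is a deterministic function of its view, then $n\log_2m$ replans reproduce any policy exactly. One forecasts the reading shared by the largest number of values still consistent with the past. Each miss at least halves that set, as in the halving algorithm~\cite{littlestone}. The exponent $3/2$ is therefore caused by noise.
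\end{remark}

\begin{remark}[Changing environments]
The assumption that $z$ is static cannot simply be dropped. Take one zone with $k=1$, so that $N=m$, and let the task succeed with probability $(J_1+2)/4$. Regard the environment as a three-valued process that says whether the sample lies ahead of, at, or behind the robot. This process changes at most twice, and each reading depends only on its current value. By~\eqref{eq:zone}, a controller with $\E R\le N/12$ still loses a fixed positive probability.
\end{remark}

\section{Conclusions}
For a static environment sensed through $n$ local views with $m$ values, the worst-case number of high-level replans is $mn^{3/2}/\eps$, up to logarithmic factors. It is set by the structure of the sensing, whatever the plant, the task and the horizon. An explicit forecasting mechanism attains this bound for any policy and keeps its almost-sure safety guarantees.

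The result bounds how often readings alter the plan. A light monitor still processes every reading, and the policy must still be designed and evaluated. We have not optimized the constants, and the lower bound uses a task built for the purpose, so particular missions may need far fewer replans.

\end{document}
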